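# A short proof of a strong convergence theorem for zero point problems and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cho, Qin and Wang introduced a viscosity algorithm in Hilbert spaces for finding a fixed point of a strictly pseudocontractive mapping that is also a zero of the sum of an inverse-strongly monotone mapping and a maximal monotone operator. Their theorem gives strong convergence when such a point exists and the parameters satisfy certain control conditions. We give a short, self-contained proof of the whole theorem, based on one estimate for a single step of the algorithm. The proof needs no preliminary bound on the iterates, no asymptotic regularity and no auxiliary lemma on real sequences. The two original conditions on differences of successive parameters are not used.

**Keywords:** Forward-backward splitting, maximal monotone operator, strictly pseudocontractive mapping, viscosity approximation.

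**MSC(2010):** Primary: 47H09; Secondary: 47H05, 47H10, 47J25.

## 1. Introduction

Convex minimization problems, variational inequalities and equilibrium problems can often be written as an inclusion

$$0\in (A+B)(x) \tag{1.1}$$

with monotone operators $A$ and $B$. Forward-backward splitting treats (1.1) by an explicit step for $A$ followed by a resolvent step for $B$. In infinite dimensions its iterates may converge only weakly. Convergence in norm is obtained by mixing in, with vanishing weights, an anchor point as in Halpern [7] or a contraction as in Moudafi [14].

Cho, Qin and Wang [6, Theorem 3.1] used a contraction in this way to find a solution of (1.1), with $A$ inverse-strongly monotone and $B$ maximal monotone, that is also a fixed point of a strictly pseudocontractive mapping. Our purpose is to give a simpler proof of their theorem. The idea is that every sufficiently late step either lands in a prescribed ball about the expected limit or moves toward that limit by a definite amount, and these amounts are not summable.

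Section 2 fixes notation, reviews earlier work and proves two elementary lemmas. Section 3 contains the theorem and its proof. Section 4 treats variational inequalities and equilibrium problems.

## 2. Preliminaries

In what follows, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $\rightharpoonup$ denotes weak convergence. The textbook facts recalled here can be found in [4]. The set $C$ is weakly closed, and bounded sequences in $H$ have weakly convergent subsequences. The metric projection $Proj_C$ is nonexpansive and satisfies

$$\langle w-Proj_Cw,\;h-Proj_Cw\rangle\le 0,\quad \forall w\in H,\ h\in C. \tag{2.1}$$

For $x,y\in H$ and $\beta\in[0,1]$,

$$\|\beta x+(1-\beta)y\|^2=\beta\|x\|^2+(1-\beta)\|y\|^2-\beta(1-\beta)\|x-y\|^2. \tag{2.2}$$

Let $\alpha\in(0,1)$, $\kappa\in[0,1)$ and $\xi>0$. Mappings $T,S,A:C\to H$ are called, respectively, *$\alpha$-contractive*, *$\kappa$-strictly pseudocontractive* and *$\xi$-inverse-strongly monotone* if, for all $x,y\in C$,

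$$\begin{aligned}
\|Tx-Ty\|&\le\alpha\|x-y\|,\\
\|Sx-Sy\|^2&\le\|x-y\|^2+\kappa\|(I-S)x-(I-S)y\|^2,\\
\langle Ax-Ay,x-y\rangle&\ge\xi\|Ax-Ay\|^2.
\end{aligned}$$

We write $Fix(S)$ for the set of fixed points of $S$.

If $B$ is a maximal monotone operator on $H$ and $\lambda>0$, the resolvent $J_\lambda=(I+\lambda B)^{-1}$ is single-valued and defined on all of $H$. We put $(A+B)^{-1}(0)=\{x\in C:-Ax\in Bx\}$. The normal cone operator $N_C$, which is the subdifferential of the indicator function of $C$, is maximal monotone. All its resolvents equal $Proj_C$, and

$$(A+N_C)^{-1}(0)=VI(C,A):=\{x\in C:\langle Ax,y-x\rangle\ge0,\ \forall y\in C\}.$$

Kamimura and Takahashi [10] applied Halpern's method to zeros of $B$, and Iiduka and Takahashi [9] applied it to $Fix(S)\cap VI(C,A)$ with $S$ nonexpansive. In [17], Takahashi, Takahashi and Toyoda approximated a point of $Fix(S)\cap(A+B)^{-1}(0)$, again with $S$ nonexpansive, by

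$$x_{n+1}=\beta_nx_n+(1-\beta_n)S\big(\alpha_nx+(1-\alpha_n)J_{\lambda_n}(x_n-\lambda_nAx_n)\big). \tag{2.3}$$

In [6], Cho, Qin and Wang allowed $S$ to be strictly pseudocontractive and replaced the anchor $x$ by a contraction. Their algorithm is (3.1) below. They first bound the iterates. They then compare consecutive steps to obtain $x_{n+1}-x_n\to0$, by an argument that rests on Suzuki's lemma [16]. Next they show that several residuals vanish, one after another. They conclude with Opial's condition and the lemma of Liu [11] and Xu [18] on recursive inequalities.

In [12], Maingé introduced a technique that avoids comparing consecutive steps: one studies the indices at which the distance to the solution increases. The general convergence theorems of Aoyama and Kohsaka [1] and of Aoyama and Toyoda [2] belong to this line of work, which is the closest to ours. The proof in [2], set in Banach spaces, bounds the iterates, runs a residual argument along Maingé's indices, runs it again along the whole sequence, and then applies the Liu–Xu lemma. Saejung and Yotkaew [15] and He and Yang [8] packaged the two cases as lemmas on real sequences. A related lemma appears in [3, Lemma 3.1].

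We borrow from these works the idea of examining only the steps that make little progress. We measure progress relative to the weight of the contraction. At the steps so selected, a single inequality gives boundedness, the vanishing of all residuals and the final contradiction.

The next two lemmas collect known facts. Lemma 2.1(i) reflects the averagedness of the forward-backward mapping [4, Proposition 26.1], Lemma 2.1(iii) is a demiclosedness principle proved by Minty's monotonicity device, and the first assertion of Lemma 2.2 goes back to Browder and Petryshyn [5]. We prove them in full.

**Lemma 2.1.** *Let $A:C\to H$ be $\xi$-inverse-strongly monotone and let $B$ be maximal monotone. Put $Z=(A+B)^{-1}(0)$ and $R_\lambda=J_\lambda(I-\lambda A)$ for $\lambda>0$. Then:*

(i) *$\|R_\lambda x-p\|^2\le\|x-p\|^2-\big(1-\frac{\lambda}{2\xi}\big)\|x-R_\lambda x\|^2$ for all $x\in C$ and $p\in Z$;*

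(ii) *$Z$ is closed and convex;*

(iii) *if $x_n\in C$, $x_n\rightharpoonup h$, $\inf_n\lambda_n>0$ and $x_n-R_{\lambda_n}x_n\to0$, then $h\in Z$.*

*Proof.* The equation $z=R_\lambda x$ means $(x-z)/\lambda-Ax\in Bz$. In particular, $Fix(R_\lambda)=Z$. For $x,h\in C$, put $r=x-R_\lambda x$, $q=h-R_\xi h$ and $g=Ax-Ah$, so that $R_\lambda x-R_\xi h=x-h-r+q$. We use the monotonicity of $B$, then the hypothesis on $A$, and then complete the square:

$$\begin{aligned}
\Big\langle \frac r\lambda-\frac q\xi,\;x-h-r+q\Big\rangle&\ge\langle g,\;x-h-r+q\rangle\\
&\ge\xi\|g\|^2-\langle g,r-q\rangle\ge-\frac{\|r-q\|^2}{4\xi}.
\end{aligned}\tag{2.4}$$

(i) For $h=p$ we have $q=0$, so $\langle r,R_\lambda x-p\rangle\ge-\frac{\lambda}{4\xi}\|r\|^2$. Insert this in

$$\|x-p\|^2=\|R_\lambda x-p\|^2+2\langle r,R_\lambda x-p\rangle+\|r\|^2.$$

(ii) We have $Z=\bigcap_{x\in C}\{h\in C:\|R_\xi x-h\|^2\le\|x-h\|^2\}$. One inclusion follows from (i), and the other by taking $x=h$. Each of these inequalities is affine in $h$, so it defines a closed convex set.

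(iii) The point $h$ lies in $C$. Take $x=x_n$ and $\lambda=\lambda_n$ in (2.4). In the first inner product, the left factor tends strongly to $-q/\xi$ and the right factor tends weakly to $q$. Hence $-\|q\|^2/\xi\ge-\|q\|^2/(4\xi)$. Thus $q=0$, that is, $h\in Z$. □

**Lemma 2.2.** *Let $S:C\to H$ be $\kappa$-strictly pseudocontractive with $Fix(S)\ne\emptyset$. Then $D=I-S$ is $\frac{1-\kappa}{2}$-inverse-strongly monotone, and $(D+N_C)^{-1}(0)=Fix(S)$.*

*Proof.* For the first assertion, expand $\|Sx-Sy\|^2=\|(x-y)-(Dx-Dy)\|^2$ in the definition. Clearly $Fix(S)\subset VI(C,D)$. Conversely, if $h\in VI(C,D)$ and $p\in Fix(S)$, then $\frac{1-\kappa}2\|Dh\|^2\le\langle Dh,h-p\rangle\le0$, so $h=Sh$. □

## 3. Main results

**Theorem 3.1.** *Let $C$ be a nonempty closed convex set in a real Hilbert space $H$. Suppose that $A,S,T:C\to H$ are $\xi$-inverse-strongly monotone, $\kappa$-strictly pseudocontractive and $\alpha$-contractive, respectively, that $B$ is maximal monotone on $H$, and that $\mathcal F=Fix(S)\cap(A+B)^{-1}(0)$ is nonempty. Starting from $x_1\in C$, define*

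$$\begin{cases}
y_n=Proj_C\big(\alpha_nTx_n+(1-\alpha_n)J_{\lambda_n}(x_n-\lambda_nAx_n)\big),\\
x_{n+1}=\beta_nx_n+(1-\beta_n)Proj_C\big(\gamma_ny_n+(1-\gamma_n)Sy_n\big),
\end{cases}\tag{3.1}$$

*where $\alpha_n,\beta_n\in(0,1)$ and, for some constants $a,c,d,e$,*

(a) $\alpha_n\to0$ *and* $\sum_{n=1}^\infty\alpha_n(1-\beta_n)=\infty$;

(b) $\beta_n\ge a>0$;

(c) $\kappa\le\gamma_n\le c<1$;

(d) $0<d\le\lambda_n\le e<2\xi$.

*Then $\{x_n\}$ converges in norm to the unique point $p$ with $p=Proj_{\mathcal F}Tp$.*

*Proof.* Put

$$z_n=J_{\lambda_n}(x_n-\lambda_nAx_n),\qquad v_n=Proj_C\big(y_n-(1-\gamma_n)(I-S)y_n\big),$$

so that $x_{n+1}=\beta_nx_n+(1-\beta_n)v_n$. Lemma 2.1 applies to the step $x_n\mapsto z_n$. By Lemma 2.2 it also applies to the step $y_n\mapsto v_n$, with the pair $(I-S,N_C)$, the constant $\frac{1-\kappa}2$, the step size $1-\gamma_n\in[1-c,1-\kappa]$ and the zero set $Fix(S)$.

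In particular, $\mathcal F$ is closed and convex, and the contraction $Proj_{\mathcal F}T:C\to C$ has a unique fixed point $p$. Write

$$u=Tp-p,\quad s_n=\|x_n-p\|^2,\quad t_n=\|y_n-p\|^2,\quad \rho=1-\alpha>0,\quad\theta=1-\frac e{2\xi}>0.$$

Lemma 2.1(i) gives

$$\|z_n-p\|^2\le s_n-\theta\|x_n-z_n\|^2,\qquad\|v_n-p\|^2\le t_n. \tag{3.2}$$

First, we estimate one step. By (2.1), the definition of $y_n$ implies the first inequality below. The second uses the contractivity of $T$, the identity $2\langle z_n-p,y_n-p\rangle=\|z_n-p\|^2+t_n-\|z_n-y_n\|^2$ and (3.2):

$$\begin{aligned}
2t_n&\le2\big\langle\alpha_n(Tx_n-Tp)+\alpha_nu+(1-\alpha_n)(z_n-p),\;y_n-p\big\rangle\\
&\le\alpha_n\alpha(s_n+t_n)+2\alpha_n\langle u,y_n-p\rangle\\
&\quad+(1-\alpha_n)\big(s_n+t_n-\theta\|x_n-z_n\|^2-\|z_n-y_n\|^2\big).
\end{aligned}\tag{3.3}$$

By (2.2) and (3.2), we have $s_{n+1}\le s_n+t_n$ and

$$s_n-t_n+\beta_n\|x_n-v_n\|^2\le\frac{s_n-s_{n+1}}{1-\beta_n}. \tag{3.4}$$

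Adding (3.3) and (3.4) and dividing by $\alpha_n$, we obtain

$$\rho(s_n+t_n)+\frac{E_n}{\alpha_n}\le\frac{s_n-s_{n+1}}{\alpha_n(1-\beta_n)}+2\langle u,y_n-p\rangle, \tag{3.5}$$

where

$$E_n=(1-\alpha_n)\big(\theta\|x_n-z_n\|^2+\|z_n-y_n\|^2\big)+\beta_n\|x_n-v_n\|^2\ge0.$$

Next, fix $\varepsilon>0$. We claim that there is an $n_0$ such that

$$s_{n+1}\le\max\{2\varepsilon,\ s_n-\rho\varepsilon\alpha_n(1-\beta_n)\},\quad\forall n\ge n_0. \tag{3.6}$$

Suppose that this inequality fails for infinitely many $n$, and let $n$ run through those indices only. For them, (3.5) yields

$$\rho(s_n+t_n)+\frac{E_n}{\alpha_n}<\rho\varepsilon+2\langle u,y_n-p\rangle. \tag{3.7}$$

In particular $\rho t_n<\rho\varepsilon+2\|u\|\sqrt{t_n}$, so these $y_n$ are bounded. The right side of (3.7) is therefore bounded, and $\alpha_n\to0$ forces $E_n\to0$. By (b), the differences $x_n-z_n$, $z_n-y_n$ and $x_n-v_n$ all tend to $0$, and hence so do $x_n-y_n$ and $y_n-v_n$.

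Pass to a subsequence with $y_n\rightharpoonup h$. Then also $x_n\rightharpoonup h$, and Lemma 2.1(iii), applied to both steps, gives $h\in\mathcal F$. Since $s_n+t_n\ge s_{n+1}>2\varepsilon$, taking the limit in (3.7) gives

$$\rho\varepsilon\le2\langle Tp-p,h-p\rangle.$$

The right side is nonpositive by (2.1), because $p=Proj_{\mathcal F}Tp$. This contradiction proves (3.6).

Finally, if $s_{n+1}>2\varepsilon$ held for all $n\ge n_0$, then (3.6) and (a) would give $s_n\to-\infty$. So $s_m\le2\varepsilon$ for some $m>n_0$, and then (3.6) gives $s_n\le2\varepsilon$ for all $n\ge m$. As $\varepsilon$ was arbitrary, $x_n\to p$. □

The theorem of Cho, Qin and Wang is a special case.

**Corollary 3.2** ([6, Theorem 3.1]). *Let $C,A,B,S,T$ and $\mathcal F\neq\emptyset$ be as in Theorem 3.1. Let $\{x_n\}$ be given by (3.1) with $x_1\in C$ and $\alpha_n,\beta_n,\gamma_n\in(0,1)$, where*

(a) $\alpha_n\to0$ *and* $\sum_{n=1}^\infty\alpha_n=\infty$;

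(b) $0<a\le\beta_n\le b<1$;

(c) $\kappa\le\gamma_n\le c<1$ *and* $|\gamma_{n+1}-\gamma_n|\to0$;

(d) $0<d\le\lambda_n\le e<2\xi$ *and* $|\lambda_{n+1}-\lambda_n|\to0$.

*Then $\{x_n\}$ converges in norm to the point $p=Proj_{\mathcal F}Tp$.*

*Proof.* Since $\alpha_n(1-\beta_n)\ge(1-b)\alpha_n$, the hypotheses of Theorem 3.1 hold. □

Taking $T$ constant and $\gamma_n=\kappa=0$ in Theorem 3.1 gives the following result for the algorithm of [17]. Under its assumptions both projections in (3.1) act on points of $C$ and can be omitted.

**Corollary 3.3.** *Let $C,A,B$ be as in Theorem 3.1, with the domain of $B$ contained in $C$. Let $S:C\to C$ be nonexpansive with $\mathcal F=Fix(S)\cap(A+B)^{-1}(0)\ne\emptyset$, and let $x,x_1\in C$. If $\alpha_n,\beta_n\in(0,1)$ and conditions (a), (b) and (d) of Theorem 3.1 hold, then the sequence (2.3) converges in norm to $Proj_{\mathcal F}x$.*

## 4. Applications

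The two applications in [6] also hold without conditions on differences of successive parameters. The first concerns variational inequalities.

**Theorem 4.1.** *Let $C,A,S,T$ and the four parameter sequences be as in Theorem 3.1, and suppose that $\mathcal F=Fix(S)\cap VI(C,A)\ne\emptyset$. Define $\{x_n\}$ from $x_1\in C$ by (3.1), with $Proj_C$ in place of $J_{\lambda_n}$. Then $\{x_n\}$ converges in norm to the point $p=Proj_{\mathcal F}Tp$.*

*Proof.* Apply Theorem 3.1 with $B=N_C$. □

The second concerns the set $EP(F)=\{x\in C:F(x,y)\ge0,\ \forall y\in C\}$ of equilibria of a bifunction $F:C\times C\to\mathbb R$. We assume that, for all $x,y,z\in C$:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 4.2** ([17]). *Under (A1)–(A4), there is a maximal monotone operator $A_F$ on $H$ with $A_F^{-1}(0)=EP(F)$ such that, for $x\in H$ and $\lambda>0$, the point $T_\lambda x:=(I+\lambda A_F)^{-1}x$ is the unique $z\in C$ satisfying*

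$$F(z,y)+\frac1\lambda\langle y-z,z-x\rangle\ge0,\quad\forall y\in C.$$

**Theorem 4.3.** *Let $C,S,T,\{\alpha_n\},\{\beta_n\},\{\gamma_n\}$ be as in Theorem 3.1, and let $0<d\le\lambda_n\le e<\infty$. Suppose that $F$ satisfies (A1)–(A4) and that $\mathcal F=Fix(S)\cap EP(F)\ne\emptyset$. Define $\{x_n\}$ from $x_1\in C$ by (3.1), with $T_{\lambda_n}x_n$ in place of $J_{\lambda_n}(x_n-\lambda_nAx_n)$. Then $\{x_n\}$ converges in norm to the point $p=Proj_{\mathcal F}Tp$.*

*Proof.* Apply Theorem 3.1 with $B=A_F$, $A=0$ and $\xi=e$. □

## References

[1] K. Aoyama and F. Kohsaka, Viscosity approximation process for a sequence of quasinonexpansive mappings, *Fixed Point Theory Appl.* **2014** (2014), Article 17.

[2] K. Aoyama and M. Toyoda, Approximation of common fixed points of strongly nonexpansive sequences in a Banach space, arXiv:1804.10757 (2018).

[3] P. Barros, R. Behling, V. Guigues and L.-R. Santos, New operator designs for Halpern iterations with explicit rates under Hölder error bounds, arXiv:2601.14451 (2026).

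[4] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham, 2017.

[5] F. E. Browder and W. V. Petryshyn, Construction of fixed points of nonlinear mappings in Hilbert space, *J. Math. Anal. Appl.* **20** (1967), 197–228.

[6] S. Y. Cho, X. Qin and L. Wang, A strong convergence theorem for solutions of zero point problems and fixed point problems, *Bull. Iranian Math. Soc.* **40** (2014), no. 4, 891–910.

[7] B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.* **73** (1967), 957–961.

[8] S. He and C. Yang, Solving the variational inequality problem defined on intersection of finite level sets, *Abstr. Appl. Anal.* **2013** (2013), Article ID 942315.

[9] H. Iiduka and W. Takahashi, Strong convergence theorems for nonexpansive mappings and inverse-strongly monotone mappings, *Nonlinear Anal.* **61** (2005), no. 3, 341–350.

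[10] S. Kamimura and W. Takahashi, Approximating solutions of maximal monotone operators in Hilbert spaces, *J. Approx. Theory* **106** (2000), no. 2, 226–240.

[11] L. S. Liu, Ishikawa and Mann iterative process with errors for nonlinear strongly accretive mappings in Banach spaces, *J. Math. Anal. Appl.* **194** (1995), no. 1, 114–125.

[12] P.-E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, *Set-Valued Anal.* **16** (2008), 899–912.

[13] R. May, Viscosity approximation method for a variational problem, arXiv:2209.10202 (2022). The elementary argument in the last paragraph of our proof of Theorem 3.1 also appears there, in the proof of Lemma 2.6.

[14] A. Moudafi, Viscosity approximation methods for fixed-points problems, *J. Math. Anal. Appl.* **241** (2000), 46–55.

[15] S. Saejung and P. Yotkaew, Approximation of zeros of inverse strongly monotone operators in Banach spaces, *Nonlinear Anal.* **75** (2012), 742–750.

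[16] T. Suzuki, Strong convergence of Krasnoselskii and Mann's type sequences for one-parameter nonexpansive semigroups without Bochner integrals, *J. Math. Anal. Appl.* **305** (2005), 227–239.

[17] S. Takahashi, W. Takahashi and M. Toyoda, Strong convergence theorems for maximal monotone operators with nonlinear mappings in Hilbert spaces, *J. Optim. Theory Appl.* **147** (2010), no. 1, 27–41.

[18] H. K. Xu, Iterative algorithms for nonlinear operators, *J. London Math. Soc.* (2) **66** (2002), 240–256.
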